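# Approximately Certain Models with Optimal Guarantees for SVM and Every Convex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Training data often has missing values, and imputing them is costly. An approximately certain model avoids this cost: its training loss is within a threshold of optimal however the data is completed. We determine how closely efficient learning can approach the smallest feasible threshold $e^*$. When missing values are unrestricted, two training runs give $e^*$ exactly. When they lie in intervals, with at most $k$ per example, we learn a support vector machine with threshold $(k+2)e^*+\varepsilon$ in polynomial time. No smaller factor is possible unless NP = RP. For linearly constrained models, we identify the optimal factor for every convex loss. It is $k+2$ for logistic regression and $3$ for least absolute deviations. In general it is either bounded independently of $k$ or lies between $k$ and $k+2$, and a doubling condition on the derivative of the loss decides which.

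## 1 Introduction

A user whose training data has missing values usually imputes them before learning. This takes time and domain knowledge. The effort is wasted if one model is already good for every *repair*, that is, for every way of filling in the data.

Zhen et al. [1] call a model *certain* if it is optimal for every repair. Their main results are necessary and sufficient conditions, with efficient algorithms, for certain models in linear regression and support vector machines (SVM). Since these conditions are restrictive, they also define an *approximately certain model* (ACM), whose loss may exceed the optimum of each repair by a threshold $e$.

Much less is known for $e>0$. The general ACM algorithm of [1] optimizes over sampled *edge repairs*, which put each missing value at an end of its interval. It has no worst-case guarantee, and Li [2] has shown that in ridge regression edge repairs can miss all of the excess loss. Li's own method bounds the threshold of a given ridge model, by a search that is exponential in the worst case. To our knowledge, no polynomial-time algorithm for SVM was known to approximate the best threshold $e^*$.

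In this paper, we extend the results of [1] from $e=0$ to every threshold and find the limit of efficient learning. Our contributions are as follows, where $k$ bounds the number of missing values in one example.

- For unrestricted missing values, the setting of the main results of [1], we give a necessary and sufficient condition for an ACM at every threshold. For intervals, we show that even checking for a certain model is coNP-hard (Section 4).
- We give a method that learns ACMs without checking any threshold or searching for worst-case repairs (Section 5).
- For SVM, we learn a model with threshold $(k+2)e^*+\varepsilon$ in polynomial time (Section 6).
- For every convex loss $\ell$, we achieve a geometrically defined factor $\beta(\ell,k)$. We compute it for three standard losses and determine its growth in $k$ for all losses. We also treat polynomial-kernel SVM, a case of the kernel problem left open in [1] (Section 7).
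- We prove that the factors $k+2$ and $\beta(\ell,k)$ are optimal unless NP = RP (Section 8).

The paper is theoretical and reports no experiments.

## 2 Background

### 2.1 Supervised Learning

**Loss function.** A training set $X$ has examples $x_1,\dots,x_n\in\mathbb R^d$. A model $w\in\mathcal W$ has loss
$$L(w,X)=R(w)+\sum_{i=1}^n\ell(x_i\cdot w+b_i),\qquad R(w)=\tfrac\lambda2\|w\|_2^2,$$
where $\ell:\mathbb R\to\mathbb R$ is convex and $\lambda\ge0$. In regression, $b_i$ is minus the label. In classification, $b_i=0$ and the label $\pm1$ is multiplied into $x_i$. The model space $\mathcal W$ is $\mathbb R^d$ or a bounded polytope given by inequalities. We write $\ell'$ for the right derivative, which is nondecreasing and right-continuous, and $t_+=\max(t,0)$.

**SVM.** As in [1], SVM means $\mathcal W=\mathbb R^d$, $\lambda=1$ and the hinge loss $\ell(t)=C(1-t)_+$.

### 2.2 Missing Values and Repairs

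**Repairs.** Unless stated otherwise, each missing value ranges over its own bounded closed interval, and each example has at most $k\ge1$ missing values. The repairs of example $i$ form a box $B_i$. The set of all repairs is $X^R=B_1\times\dots\times B_n$.

**Computation.** All inputs are rational. For a general loss, an oracle returns $\ell'$ to any requested accuracy. When $\mathcal W$ is a polytope, $U\ge1$ bounds $\lambda$ and the absolute values of the $b_i$, the coordinates of repairs and models, and the derivatives $\ell'(x_i\cdot w+b_i)$.

## 3 Approximately Certain Models

**Definition 3.1** (ACM [1]). The *regret* of a model is
$$g(w)=\sup_{X\in X^R}\Big(L(w,X)-\inf_{u\in\mathcal W}L(u,X)\Big).$$
The model is an ACM with threshold $e$ if $g(w)\le e$, and it is certain if $g(w)=0$. Let $e^*=\inf_{w\in\mathcal W}g(w)$.

The function $g$ is a supremum of convex functions, so it is convex. We will show that the difficulty of minimizing it depends on how asymmetric the set of possible gradients of one example can be.

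**Definition 3.2** (Balanced vector). Let $G$ be a nonempty compact convex set, $m\ge1$ and $\delta\ge0$. A vector $T$ is *$(m,\delta)$-balanced* for $G$ if, for every $v$,
$$\max_{\gamma\in G}\gamma\cdot v+(m-1)\min_{\gamma\in G}\gamma\cdot v\le m\big(T\cdot v+\delta\|v\|_1\big).\tag{1}$$
When $\delta=0$ we say *$m$-balanced*.

By the separation theorem, (1) is equivalent to
$$mT-G\subseteq(m-1)G+\{y:\|y\|_\infty\le m\delta\}.\tag{2}$$
The following facts are immediate from (1).

- A balanced vector stays balanced when $m$ grows.
- Linear maps preserve $m$-balance, and the center of a symmetric set is 2-balanced.
- Moving $G$ by $\delta'$ in the $\|\cdot\|_\infty$ Hausdorff distance raises $\delta$ by at most $\delta'$.
- An $m$-balanced vector lies in $G$.

Let $\operatorname{bal}(G)$ be the least $m$ for which an $m$-balanced vector exists. It is finite by the next lemma and attained by compactness. This number is one plus the Minkowski asymmetry of $G$, and the lemma is classical (see [11]).

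**Lemma 3.3.** *We have $\operatorname{bal}(G)\le\dim G+1$, with equality for simplices.*

*Proof.* Let $r=\dim G$. Any $r+1$ of the sets $(\gamma+rG)/(r+1)$, for $\gamma\in G$, contain the average of their points $\gamma$. By Helly's theorem all these sets share a point, and it satisfies (2) with $m=r+1$. In a simplex, (1) forces each of the $r+1$ barycentric coordinates of $T$ to be at least $1/m$. ∎

Let $\Xi=\{1\}\times[-1,1]^k$, with coordinates $\xi_0,\dots,\xi_k$. For $s\in\mathbb R^{k+1}$ define
$$G_s=\overline{\operatorname{conv}}\{\ell'(s\cdot\xi)\,\xi:\xi\in\Xi\},\qquad\beta(\ell,k)=\sup_s\operatorname{bal}(G_s).$$
Lemma 3.3 gives $\beta(\ell,k)\le k+2$.

**Theorem 3.4** (Main theorem).

*(a) For SVM, a model with $g(w)\le(k+2)e^*+\varepsilon$ can be learned in time polynomial in the input size and $\log(1/\varepsilon)$. Here $k$ may grow with the input.*

*(b) Fix $\ell$, $k$ and a rational $m\ge\beta(\ell,k)$. Over any polytope $\mathcal W$, a model with $g(w)\le me^*+\varepsilon$ can be learned in time polynomial in the input size, $U$ and $1/\varepsilon$.*

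*(c) Fix $k$. Fix $1\le m<k+2$ in setting (a), or fix $\ell$ and $1\le m<\beta(\ell,k)$ in setting (b). If a polynomial-time algorithm always returns a model with $g(w)\le me^*+1$, then NP = RP. In setting (b) this holds even with $U$ bounded by a constant.*

Thus, whenever SVM has an ACM with threshold $e$, we learn one with threshold $(k+2)e+\varepsilon$, without knowing $e$. The three parts are proved in Sections 6, 7 and 8.

## 4 Checking for ACMs

### 4.1 Conditions for Unrestricted Missing Values

Let $J$ be the set of features that contain a missing value. If $w_J=0$, the loss does not depend on the repair, and we write it as $L(w)$. Define
$$L^\bullet=\inf_{w_J=0}L(w),\qquad L^\diamond=\inf_u\Big(R(u)+\sum_{i\text{ complete}}\ell(x_i\cdot u+b_i)\Big).$$
These are the optimal losses after dropping the incomplete features and the incomplete examples, respectively.

**Theorem 4.1.** *Let $\mathcal W=\mathbb R^d$, let every missing value range over $\mathbb R$, and let $\ell$ be nonconstant with infimum $0$. Then $g(w)=L(w)-L^\diamond$ if $w_J=0$, and $g(w)=\infty$ otherwise. Hence*
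$$e^*=L^\bullet-L^\diamond.$$
*If $L^\bullet$ is attained, as in linear regression and SVM, an ACM with threshold $e$ exists if and only if $L^\bullet-L^\diamond\le e$.*

*Proof.* A nonconstant convex function is unbounded above. If $w_j\ne0$ for some $j\in J$, a missing value in feature $j$ makes $L(w,X)$ arbitrarily large while $L(0,X)$ stays fixed. So $g(w)=\infty$.

If $w_J=0$, then $g(w)=L(w)-\inf_{u,X}L(u,X)$. This infimum is at least $L^\diamond$. If $u$ has no zero coordinate, each incomplete example can be repaired to have loss arbitrarily close to $0$. Such $u$ are dense, so by continuity the infimum equals $L^\diamond$. ∎

Taking $e=0$ characterizes certain models for all these losses at once.

**Example.** The theorem also corrects the second set of SVM conditions in [1, Section 5], which tests a model trained on one arbitrary repair. Take $C=1$ and two positive examples $(1,\mathit{null})$. The repair $(1,1),(1,-1)$ gives $w=(1,0)$, which passes that test. But the repair $(1,1),(1,1)$ gives $w=(\frac12,\frac12)$. Here $e^*=\frac12$.

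### 4.2 Checking over Intervals

We use a small gadget for SVM with $C=1$. A *pinning pair* for a model coordinate $\omega$ consists of two examples with total loss
$$(1-\omega)_++(1+\omega/2)_+\ge\tfrac32+\tfrac12|\omega-1|.\tag{3}$$
Equality holds at $\omega=1$.

**Theorem 4.2.** *Over intervals, deciding whether SVM has a certain model is coNP-hard, even for $k=1$.*

*Proof.* Partition asks whether positive integers $a_1,\dots,a_p$ admit signs $\sigma$ with $a\cdot\sigma=0$. Let $M=\sum_ja_j$ and $w=(\omega,t,z_1,\dots,z_p)$. Consider the $3p+2$ linear forms
$$z_j-t,\qquad-z_j-t,\qquad t-\xi_jz_j,\qquad\pm a\cdot z,$$
where $\xi_j\in[-1,1]$ is missing. For each form $f$, create an example with loss $(1-\omega+Mf)_+$. Add one example with loss $(1-t)_+$, and add $6p+6$ pinning pairs. By (3), setting $\omega=1$ never increases $L$. Let $F=\sum_ff_+$.

Suppose there is no partition. For $t>0$, let $\sigma_j\in\{\pm1\}$ be the sign of $z_j$. Then
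$$t\le t|a\cdot\sigma|\le|a\cdot z|+\sum_ja_j|z_j-\sigma_jt|\le MF.$$
So $MF+(1-t)_+\ge1$ for all $t$, and $(1,0,\dots,0)$ is certain.

Suppose $\sigma$ is a partition. For the repair $\xi=0$ we still have $MF\ge t$, so $(1,0,\dots,0)$ is its unique optimum. For $\xi=\sigma$, the model $(1,t,t\sigma)$ has $F=0$ and smaller loss when $t>0$ is small. So no model is certain. ∎

## 5 Learning ACMs from Balanced Gradients

By Theorem 4.2, a learner cannot rely on computing $g$. This section shows how to avoid it. The arguments hold for arbitrary bounded sets $B_i$ and any differentiable convex $R$.

### 5.1 Conditions for Small Regret

Define the gradient set of example $i$ by
$$G_i(w)=\overline{\operatorname{conv}}\{\ell'(x\cdot w+b_i)\,x:x\in B_i\}.$$

**Lemma 5.1.** *Let $T_i$ be $(m,\delta)$-balanced for $G_i(w)$, and put $T(w)=\nabla R(w)+\sum_iT_i$. For all $w,u\in\mathcal W$,*
$$g(w)\le m\big(g(u)+T(w)\cdot(w-u)+n\delta\|w-u\|_1\big).$$

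*Proof.* Put $v=w-u$ and
$$F(X)=\nabla R(w)\cdot v+\sum_i\ell'(x_i\cdot w+b_i)\,x_i\cdot v.$$
Convexity gives $F(X)\ge L(w,X)-L(u,X)$. Therefore $g(w)\le g(u)+\sup F$ and $\inf F\ge-g(u)$. The examples are repaired independently, so summing (1) gives
$$\sup F+(m-1)\inf F\le m\big(T(w)\cdot v+n\delta\|v\|_1\big).$$
Combining the three inequalities proves the lemma. ∎

### 5.2 The Learning Algorithm

We would like a point with $T(w)\cdot(w-u)\le0$ for all $u$. However, $T$ need not be continuous, monotone, or a gradient. Since $g$ is convex, it suffices to satisfy this inequality on average. The next lemma is known [12, 13, 14], and we include its short proof.

**Lemma 5.2.** *Let $Q$ be a rational polytope, and let $T$ be a rational-valued map with $|T(w)\cdot(w-u)|\le V$ on $Q$. In time polynomial in the size of $Q$, $\log(V/\varepsilon)$ and the cost of evaluating $T$, one can find points $w_t\in Q$ and probabilities $p_t$ such that*
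$$\sum_tp_t\,T(w_t)\cdot(w_t-u)\le\varepsilon\qquad\text{for all }u\in Q.$$

*Proof.* Run the central-cut ellipsoid method [20] in the affine hull of $Q$. Cut a center outside $Q$ by a violated inequality. At a center $w_t\in Q$, keep the halfspace $\{u:T(w_t)\cdot(w_t-u)\ge0\}$. If this contains the whole affine hull, return $w_t$ alone.

Let $\rho=\varepsilon/(\varepsilon+V)$. After polynomially many steps, the ellipsoid has smaller volume than $\rho Q$. If some $u\in Q$ had $T(w_t)\cdot(w_t-u)\ge\varepsilon$ for every $t$, all of $(1-\rho)u+\rho Q$ would survive the cuts. That is impossible. The probabilities now exist by the minimax theorem and are found by linear programming. ∎

> **Algorithm 1: Learning an ACM**
> 1. Choose a polytope $Q\subseteq\mathcal W$ that contains a minimizer of $g$.
> 2. Run Lemma 5.2. To evaluate $T(w)$, add one balanced vector per example to $\nabla R(w)$.
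> 3. Return $\bar w=\sum_tp_tw_t$.

**Theorem 5.3.** *With $(m,\delta)$-balanced vectors, Algorithm 1 returns a model with*
$$g(\bar w)\le m\big(e^*+\varepsilon+n\delta\operatorname{diam}_1Q\big),$$
*where the diameter is measured in $\|\cdot\|_1$.*

*Proof.* Apply Lemma 5.1 to each $w_t$, with $u\in Q$ a minimizer of $g$. Average, and use $g(\bar w)\le\sum_tp_tg(w_t)$. ∎

## 6 ACMs for SVM

### 6.1 An Explicit Balanced Vector

**Lemma 6.1.** *For the hinge loss, a $(k+2)$-balanced vector for $G_i(w)$ can be computed with $O(d)$ arithmetic operations.*

*Proof.* If $\ell'(x\cdot w)$ is constant on $B_i$, then $G_i(w)$ is symmetric and we take its center. Otherwise
$$G_i(w)=\operatorname{conv}\big(\{0\}\cup(-CK)\big),\qquad K=\{x\in B_i:x\cdot w\le1\}.$$
Let $r\le k$ be the dimension of $B_i$, and let $p_0$ be a vertex minimizing $x\cdot w$. For $j=1,\dots,r$, let $p_j$ be the last point of $K$ on the $j$th edge leaving $p_0$. Each $p_j$ differs from $p_0$ in at most one coordinate. Set
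$$T_i=-\frac{C}{r+2}\,(p_0+p_1+\dots+p_r).$$

By (2), it suffices to write $(r+2)T_i-\gamma$ as a sum of $r+1$ points of $G_i(w)$ for each $\gamma\in\{0\}\cup(-CK)$. For $\gamma=0$, the points are $-Cp_0,\dots,-Cp_r$.

Now let $\gamma=-Cx$ with $x\in K$. The function $x\cdot w$ is nondecreasing along each edge leaving $p_0$. Hence $x=p_0+\sum_j\tau_j(p_j-p_0)$ with all $\tau_j\in[0,1]$, and
$$p_0+\dots+p_r-x=\sum_{j=1}^r\big((1-\tau_j)p_j+\tau_jp_0\big).$$
This is a sum of $r$ points of $K$. Multiply by $-C$ and add the point $0$. ∎

### 6.2 Learning ACMs for SVM

*Proof of Theorem 3.4(a).* Since $L(0,X)=Cn$, we have $g(0)\le Cn$ and $g(w)\ge\frac12\|w\|_2^2-Cn$. So $g$ has a minimizer with $\|w\|_2^2\le4Cn$, and it lies in $Q=[-1-Cn,1+Cn]^d$. On $Q$, the bound $V$ of Lemma 5.2 has polynomial bit length. Apply Theorem 5.3 and Lemma 6.1 with $\delta=0$ and accuracy $\varepsilon/(k+2)$. ∎

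If a certain model $w^*$ exists, strong convexity gives $\frac12\|\bar w-w^*\|_2^2\le g(\bar w)\le\varepsilon$. So the same algorithm recovers it to any precision.

## 7 ACMs for Convex Losses

### 7.1 Learning with Factor $\beta$

*Proof of Theorem 3.4(b).* Write $B_i=A_i\Xi$ for a linear map $A_i$. Then $G_i(w)=A_iG_s$ with $s=A_i^\top w+(b_i,0,\dots,0)$. So $G_i(w)$ has an $m$-balanced vector. We compute one approximately.

Place a grid of mesh $\delta/(2U)$ on $B_i$, including its vertices. It has $O(U^2/\delta)^k$ points. For $x$ in a grid cell, $x\cdot w$ lies between its values at two corners of the cell. By monotonicity, $\ell'(x\cdot w+b_i)$ is a convex combination of the derivatives at these corners. Hence the convex hull $G'$ of the grid gradients, each computed within $\delta/2$, is within Hausdorff distance $\delta$ of $G_i(w)$.

It follows that $G'$ has an $(m,\delta)$-balanced vector. By (2), we can find one by linear programming. The variables are $T_i$ and a point $y_\gamma\in G'$ for each grid gradient $\gamma$. The constraints are
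$$\|mT_i-\gamma-(m-1)y_\gamma\|_\infty\le m\delta.$$
The solution is $(m,2\delta)$-balanced for $G_i(w)$ and satisfies $\|T_i\|_\infty\le U^2+2\delta$. Apply Theorem 5.3 with $Q=\mathcal W$, accuracy $\varepsilon/(2m)$ and $\delta=\varepsilon/(8mndU)$. ∎

### 7.2 Exact Factors for Standard Losses

**Theorem 7.1.** *For every $k\ge1$, the hinge loss and the logistic loss $\log(1+\exp(-t))$ have $\beta=k+2$. The absolute loss $|t|$ has $\beta=3$.*

*Proof.* For the hinge loss, take $s\cdot\xi=\sum_{j=1}^k(\xi_j+1)$. The set $K=\{\xi\in\Xi:s\cdot\xi\le1\}$ is a $k$-simplex, so $G_s$ is a $(k+1)$-simplex. Apply Lemma 3.3.

For the logistic loss, take $s\cdot\xi=r\big(\sum_{j=1}^k(\xi_j+1)-1\big)$ and let $r\to\infty$. The derivative always lies in $[-1,0]$. It tends to $-1$ in the interior of $K$, and to $0$ uniformly outside any neighborhood of $K$. So $G_s$ converges to the simplex $\operatorname{conv}(\{0\}\cup(-K))$. Limits of $m$-balanced vectors are $m$-balanced for the limit set, so $\beta\ge k+2$.

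For the absolute loss, $s=(-1,1,0,\dots,0)$ gives a set whose projection on the first two coordinates is a triangle. So $\beta\ge3$.

For the upper bound, $G_s$ is symmetric if the derivative is constant on $\Xi$. Otherwise $G_s$ is the convex hull of the points $\xi$ with $s\cdot\xi\ge0$ and the points $-\xi$ with $s\cdot\xi\le0$, and both kinds occur. Negating $s$ negates this hull, so assume $s_0\ge0$. Let $p$ maximize $s\cdot\xi$, and let a bar denote reflection in the center of $\Xi$. We verify (2) for $T=p/3$.

- Let $\gamma=-z$ with $s\cdot z\le0$. Then $s\cdot(p+z)/2\ge s_0\ge0$, so $p-\gamma\in2G_s$.
- Let $\gamma=z$ with $s\cdot z\ge0$. Put $\xi=(1-t)p+t\bar z$ and $\xi'=(1-t)z+t\bar p$, so that $\xi-\xi'=p-z$. Since $s\cdot\bar p\le0$, some $t\in[0,1]$ gives $s\cdot\xi'=0$. Then $s\cdot\xi=s\cdot(p-z)\ge0$, so $p-\gamma\in2G_s$. ∎

### 7.3 A Dichotomy for All Losses

For a compact interval $I$, let $M(I)=\max_I|\ell'|$. Let $cI$ be the concentric interval that is $c$ times as long. Call $\ell$ *$D$-doubling* if $M(I)\le D\,M(\frac12I)$ for every $I$.

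**Theorem 7.2.** *If $\ell$ is $D$-doubling, then $\beta(\ell,k)\le12D+3$ for all $k$. This factor is achieved within the time bound of Theorem 3.4(b) even when $k$ grows with the input. If $\ell$ is not $D$-doubling for any $D$, then $k\le\beta(\ell,k)\le k+2$ for all $k$.*

*Proof.* *First suppose $\ell$ is $D$-doubling.* If $x\cdot w$ is constant on $B_i$, take the center of $G_i(w)$. Otherwise, let $c$ be the center of $B_i$ and let $p\in B_i$ maximize $x\cdot w$. For $|\theta|\le1$ put
$$x(\theta)=c+\theta(p-c),\qquad\varphi(\theta)=\ell'(x(\theta)\cdot w+b_i).$$
The set $G^0=\overline{\operatorname{conv}}\{\varphi(\theta)x(\theta)\}$ has dimension at most two. The method of Section 7.1, with a one-dimensional grid, finds a $(3,\delta)$-balanced vector $T$ for it. One also exists with $\delta=0$. We show that $T$ is $(12D+3,\delta)$-balanced for $G_i(w)$.

Fix $v$. Let $f_{\max}$ and $f_{\min}$ be the extremes of $\gamma\cdot v$ on $G_i(w)$, and let $f_0$ be its maximum on $G^0$. By doubling and monotonicity, some $\theta^*\in\{\pm\frac12\}$ satisfies $|\varphi(\theta)|\le D|\varphi(\theta^*)|$ for all $\theta$.

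Every $x\in B_i$ equals $x(\theta)+y$ for some $|\theta|\le1$ and some $y$ with $y\cdot w=0$. The two points
$$x(\theta^*)\pm y/4=c+(\theta^*\mp\theta/4)(p-c)\pm(x-c)/4$$
lie in $B_i$, because $B_i$ is convex and symmetric about $c$. So $f_{\min}\le f_0-|\varphi(\theta^*)|\,|y\cdot v|/4$, and therefore
$$\varphi(\theta)\,x\cdot v\le f_0+D|\varphi(\theta^*)|\,|y\cdot v|\le f_0+4D(f_0-f_{\min}).$$
Using (1) for $G^0\subseteq G_i(w)$, we obtain
$$f_{\max}-f_{\min}\le(4D+1)(f_0-f_{\min})\le3(4D+1)\big(T\cdot v+\delta\|v\|_1-f_{\min}\big).$$
This is (1) for $G_i(w)$. Taking $B_i=\Xi$ and $\delta=0$ bounds $\beta$, and Theorem 5.3 gives the algorithm.

*Now suppose $\ell$ is not doubling.* We may assume $k\ge2$. Put $\eta=1/(2k)$. Some interval $I=[a-r,a+r]$ satisfies
$$M((1-\eta)I)>(2/\eta)M_0,\qquad\text{where }M_0=M((1-2\eta)I).$$
Otherwise, applying the opposite inequality a fixed number of times would prove doubling.

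Take $s=(a,r/k,\dots,r/k)$. Write $\theta=\frac1k\sum_{j=1}^k\xi_j$ and $\varphi(\theta)=\ell'(a+r\theta)$. Call $\theta$ *large* if $|\varphi(\theta)|>M_0$. By monotonicity, a large $\theta$ has $|\theta|>1-2\eta$ and the same sign as $\varphi(\theta)$. Put
$$S=\sup_{\theta\text{ large}}|\varphi(\theta)|(1-|\theta|)\ \ge\ \eta\,M((1-\eta)I)\ >\ 2M_0.$$

Define $v_1,\dots,v_k$ by $v_j\cdot\xi=\theta-\xi_j$. They sum to zero. The quantity $\varphi(\theta)(\theta-\xi_j)$ is at least $-S$ when $\theta$ is large, and at least $-2M_0$ otherwise. So $\min_{G_s}\gamma\cdot v_j\ge-S$.

For a large $\theta$, set $\xi_j=\operatorname{sgn}(\theta)\big(1-k(1-|\theta|)\big)$ and set the other free coordinates to $\operatorname{sgn}\theta$. This point lies in $\Xi$, has mean $\theta$, and gives the value $(k-1)|\varphi(\theta)|(1-|\theta|)$. So $\max_{G_s}\gamma\cdot v_j\ge(k-1)S$. Summing (1) over the $v_j$ yields $m\ge k$. ∎

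The Huber loss is 2-doubling, $|t|^p$ is $2^{p-1}$-doubling for $p\ge1$, and quantile losses are doubling. A nonconstant, nonincreasing loss that is bounded below is never doubling, because its derivative tends to $0$ at $+\infty$. So every such classification loss has $\beta\ge k$.

### 7.4 Polynomial Kernel

**Theorem 7.3.** *Fix $k$ and a kernel $(x\cdot x'+c)^p$ with rational $c>0$. For SVM with this kernel and no separate offset, one can learn a model with*
$$g(w)\le\Big(\tbinom{k+p}{p}+1\Big)e^*+\varepsilon.$$
*The time is polynomial in the input size, $C$, the magnitude of the data, and $1/\varepsilon$.*

*Proof.* A model is the coefficient vector of a polynomial of degree at most $p$. Its regularizer is $R(w)=\frac12\sum_\alpha w_\alpha^2/\kappa_\alpha$, where $\kappa_\alpha>0$ is the coefficient of $x^\alpha x'^\alpha$ in the kernel.

As in Section 6.2, for any set of repairs, the minimizers of $g$ and of each $L(\cdot,X)$ satisfy $R(w)\le2Cn$. They lie in a box $Q$ of polynomial diameter. For $w\in Q$, the loss is Lipschitz in $X$ with a polynomial constant. So restricting the missing values to a grid of inverse-polynomial mesh changes $g$ on $Q$ by at most any chosen constant fraction of $\varepsilon$.

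The monomial vectors of the repairs of one example span a space of dimension at most $\binom{k+p}{p}$. Lemma 3.3 gives a balanced vector for their gradient set. On the grid, the linear program of Section 7.1 finds one exactly. Apply Theorem 5.3. ∎

## 8 Optimality of the Factors

Hardness of checking does not imply hardness of learning, as Theorems 4.2 and 3.4(a) show. We need instances in which every good model reveals the solution of a hard problem.

### 8.1 A Polytope That Hides an Assignment

We use two published results.

**Unique satisfiability [16].** If a polynomial-time algorithm distinguishes formulas with exactly one satisfying assignment from unsatisfiable formulas, then NP = RP.

**Smooth strong canonical PCPs [15].** There are constants $r$ and $\alpha>0$, and a polynomial-time map from a formula $\psi$ to a list of constraints on $\nu$ Boolean variables, with these properties.

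- Each constraint reads at most $r$ variables, and each variable is read by at most an $r/\nu$ fraction of the constraints.
- The solutions of $\psi$ are in bijection with the set $\Sigma$ of assignments that satisfy all constraints.
- Every assignment $\tau$ violates at least an $\alpha\operatorname{dist}(\tau,\Sigma)$ fraction of the constraints. Here dist is relative Hamming distance, taken to be $1$ if $\Sigma$ is empty.

Fix a constant $K$, and let $P$ be the following Sherali–Adams polytope [17]. A point $\mu\in P$ gives a distribution on the assignments of each set of at most $K+r$ variables. These distributions have consistent marginals, and each is supported on assignments satisfying the constraints inside its set. If $P$ is empty, $\psi$ is unsatisfiable, so we assume it is nonempty.

For a tuple $I\in[\nu]^j$ with $j\le K$, let $\mu_I$ be the induced distribution on $\{0,1\}^j$. A *rounding* of $\mu$ chooses a tuple $I$ of length less than $K$, possibly empty, and a pattern $\rho$ with $\mu_I(\rho)>0$. It gives each variable its more likely value conditional on $\rho$, breaking ties toward $0$. There are polynomially many roundings.

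Call $\mu$ *revealing* if some rounding violates less than an $\alpha$ fraction of the constraints. This can be tested in polynomial time, and it implies that $\psi$ is satisfiable.

Put $H=\sum_{j=1}^K1/j$ and $A=1+r/\alpha$. Draw $j\in[K]$ with probability $1/(jH)$, and then draw $I\in[\nu]^j$ uniformly.

**Lemma 8.1.** *Suppose $\Sigma=\{\sigma\}$. Every $\mu\in P$ satisfies*
$$\mathbb E\sum_{\rho\ne\sigma_I}\mu_I(\rho)^2\le A/H.$$
*If $\mu$ is not revealing, then also $\mathbb E\,\mu_I(\sigma_I)\le2A/H$.*

*Proof.* Consider a rounding $\tau$ given by $(I,\rho)$. Let $q_x$ be the conditional probability that variable $x$ differs from $\sigma_x$. Let $\eta=\mathbb E_x\min(q_x,1-q_x)$, where $x$ is uniform.

If $\tau$ violates a constraint, every satisfying local assignment differs from $\tau$ on one of its variables. So $\min(q_x,1-q_x)$ sums to at least $1$ over those variables. Hence $\tau$ violates at most an $r\eta$ fraction of the constraints, and $\operatorname{dist}(\tau,\sigma)\le r\eta/\alpha$. It follows that
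$$\mathbb E_xq_x\le\eta+\operatorname{dist}(\tau,\sigma)\le A\eta\le A\,\mathbb E_x\,2q_x(1-q_x).\tag{4}$$

For tuples of a fixed length $j$, let $c_j=\mathbb E_I\sum_\rho\mu_I(\rho)^2$. Let $o_j$ be the same quantity with the term $\rho=\sigma_I$ omitted. With $I$ now of length $j-1$,
$$c_{j-1}-c_j=\mathbb E_I\sum_\rho\mu_I(\rho)^2\,\mathbb E_x\,2q_x(1-q_x),\qquad o_j\le j\,\mathbb E_I\sum_\rho\mu_I(\rho)^2\,\mathbb E_xq_x^2.$$
The inequality is a union bound over the $j$ positions at which a pattern can differ from $\sigma$, and these positions are symmetric. By (4), $o_j/j\le A(c_{j-1}-c_j)$. Summing over $j$ and using $c_0=1$ proves the first claim.

If $\mu$ is not revealing, every rounding has $\operatorname{dist}(\tau,\sigma)\ge\alpha/r$. Since $q_x\ge\frac12$ wherever $\tau_x\ne\sigma_x$, we get $\mathbb E_xq_x\ge1/(2A)$. Apply this with $\rho=\sigma_I$. By induction, $\mathbb E_I\mu_I(\sigma_I)\le(1-\frac1{2A})^j$ for tuples of length $j$. These bounds sum to at most $2A$, which proves the second claim. ∎

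**Lemma 8.2.** *Fix a compact convex set $G$ and $1\le m<\operatorname{bal}(G)$. Let $h(v)=\max_{\gamma\in G}\gamma\cdot v$. There are constants $K$ and $\varepsilon_0>0$ with the following property. From $\psi$ one can construct, in polynomial time, rational linear maps $z_1,\dots,z_N$ from $P$ into a fixed bounded set. Put*
$$\Gamma(\mu)=\max_{\mu'\in P}\frac1N\sum_{i=1}^Nh\big(z_i(\mu)-z_i(\mu')\big).$$
*If $\psi$ has exactly one solution, every $\hat\mu\in P$ with $\Gamma(\hat\mu)\le m\min\Gamma+\varepsilon_0$ is revealing.*

*Proof.* No $T$ satisfies $h(-v)-(m-1)h(v)\le-mT\cdot v$ for all $v$. The inequalities for signed unit vectors confine $T$ to a compact set, so a finite subsystem is infeasible. Farkas' lemma and the homogeneity of $h$ give vectors $v_1,\dots,v_q$ with sum zero such that
$$a:=\frac1q\sum_lh(-v_l)>(m-1)b,\qquad\text{where }b:=\frac1q\sum_lh(v_l)\ge0.$$
The inequality is strict, so we can take the $v_l$ rational. It also shows that $\varepsilon_0=\frac12\big(a-m\frac{ab}{a+b}\big)$ is positive.

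Draw $j$ and $I$ as above, and draw a uniform function $\chi:\{0,1\}^j\to[q]$. Define
$$z(\mu)=\sum_\rho\mu_I(\rho)\,v_{\chi(\rho)}.$$
The probabilities of the triples $(j,I,\chi)$ have a common denominator $N$ that is polynomial in $\nu$. List the maps with the corresponding multiplicities.

Let $\Sigma=\{\sigma\}$ and $v_*=v_{\chi(\sigma_I)}$. Given $I$, the vectors $v_{\chi(\rho)}$ are independent and have mean zero. So Lemma 8.1 and the Cauchy–Schwarz inequality give, for every $\mu\in P$,
$$\mathbb E\|z(\mu)-\mu_I(\sigma_I)v_*\|_2=O(H^{-1/2}).\tag{5}$$
Implied constants depend only on $G$, the $v_l$ and $A$.

Suppose $\hat\mu$ is not revealing. Then (5) and Lemma 8.1 give $\mathbb E\|z(\hat\mu)\|_2=O(H^{-1/2})$. Let $\mu^\sigma\in P$ be concentrated on $\sigma$, so $z(\mu^\sigma)=v_*$. Since $h$ is Lipschitz, taking $\mu'=\mu^\sigma$ gives
$$\Gamma(\hat\mu)\ge a-O(H^{-1/2}).$$

Now put $t=a/(a+b)$ and $\mu^*=t\mu^\sigma+(1-t)\hat\mu$. For every $\mu\in P$, (5) gives
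$$\mathbb E\,h\big(z(\mu^*)-z(\mu)\big)\le\mathbb E\,h\big((t-\mu_I(\sigma_I))v_*\big)+O(H^{-1/2}).$$
Given $I$, the coefficient of $v_*$ is a fixed number in $[t-1,t]$, and $v_*$ is uniform among the $v_l$. So the expectation on the right is at most $\max\{tb,(1-t)a\}=ab/(a+b)$. Therefore
$$\Gamma(\hat\mu)-m\Gamma(\mu^*)\ge2\varepsilon_0-O(H^{-1/2}).$$
This exceeds $\varepsilon_0$ when $K$ is a large enough constant. ∎

### 8.2 Hardness for Every Convex Loss

*Proof of Theorem 3.4(c) in setting (b).* Choose $s$ with $\operatorname{bal}(G_s)>m$, and apply Lemma 8.2 to $G_s$. Fix a constant $c$ with $\|z_i(\mu)\|_1\le c-1$ for all $i$ and $\mu$. For a small rational constant $\eta>0$, choose a rational $s'$ within $\|\cdot\|_1$-distance $\eta$ of $s+(c\eta,0,\dots,0)$. Take $\lambda=0$, $b_i=0$ and
$$\mathcal W=\{(\mu,s_1,\dots,s_N):\mu\in P,\ s_i=s'+\eta z_i(\mu)\}.$$
Example $i$ is zero outside the block $s_i$. In that block it has the entry $1$ followed by $k$ missing values in $[-1,1]$. Its loss is $\ell(s_i\cdot\xi)$ with $\xi\in\Xi$, and $U$ is a constant.

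We claim that as $\eta\to0$, uniformly over $\|z\|_1,\|z'\|_1\le c-1$,
$$\frac1\eta\sup_{\xi\in\Xi}\Big[\ell\big((s'+\eta z)\cdot\xi\big)-\ell\big((s'+\eta z')\cdot\xi\big)\Big]\longrightarrow h(z-z').\tag{6}$$
Both arguments of $\ell$ lie in $[s\cdot\xi,\ s\cdot\xi+2c\eta]$. So the bracket equals $\eta\,\theta\,\xi\cdot(z-z')$ for a slope $\theta$ between $\ell'(s\cdot\xi)$ and $\ell'(s\cdot\xi+2c\eta)$.

For fixed $\xi$, right-continuity gives $\theta\to\ell'(s\cdot\xi)$. Applying this to a finite net of the gradients $\ell'(s\cdot\xi)\xi$ proves the lower bound in (6).

For the upper bound, by compactness it suffices to show that every limit $\theta^*\xi^*$ of such vectors $\theta\xi$ lies in $G_s$. The number $\theta^*$ lies between the left and right derivatives of $\ell$ at $s\cdot\xi^*$. If $\xi^*$ minimizes $s\cdot\xi$, all arguments approach from the right, so $\theta^*=\ell'(s\cdot\xi^*)$. Otherwise, moving $\xi^*$ slightly toward a minimizer shows that the left derivative times $\xi^*$ also belongs to the closed set $G_s$. Convexity then gives $\theta^*\xi^*\in G_s$. This proves (6).

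The examples are repaired independently. So for any $\delta>0$, a small enough $\eta$ gives $|g(w)-\eta N\Gamma(\mu)|\le\eta N\delta$ on $\mathcal W$. A model with $g(w)\le me^*+c_0$, for any constant $c_0$, therefore satisfies
$$\Gamma(\mu)\le m\min\Gamma+(m+1)\delta+\frac{c_0}{\eta N}.$$
Take $\delta$ small, and repeat the list of maps to make $N$ large, so that the error is at most $\varepsilon_0$.

If $\psi$ has exactly one solution, $\mu$ is revealing. If $\psi$ is unsatisfiable, it is not. Hence NP = RP. ∎

### 8.3 Hardness for SVM

It remains to replace the constraints by training examples.

*Proof of Theorem 3.4(c) in setting (a).* By Theorem 7.1, the construction above applies to the hinge loss with $C=1$ and any $m<k+2$. Its loss is 1-Lipschitz in $\|w\|_1$, because the examples use disjoint blocks. Let $S\ge1+\max_{\mathcal W}\|w\|_1$ be an integer of polynomial magnitude.

Add a coordinate $\omega$. Homogenize the inequalities of $\mathcal W$ and add $\omega\ge0$. This describes the cone $\{t(1,w'):t\ge0,\ w'\in\mathcal W\}$ by linear inequalities $f_j(\omega,w)\le0$ for $j=1,\dots,p$. Let $F=\sum_j(f_j)_+$.

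By Hoffman's bound [20, Chapter 10], $(\omega,w)$ is within $\|\cdot\|_1$-distance $H_0F$ of a point $t(1,w')$ of this cone, where $H_0$ is a computable number of polynomial bit length. Since $|t-1|\le|\omega-1|+H_0F$,
$$\operatorname{dist}_1(w,\mathcal W)\le H_0F+|t-1|\,\|w'\|_1\le S\big(H_0F+|\omega-1|\big).$$

For each $j$, add a complete example with loss $(1-\omega+SH_0f_j)_+$. Add $2(p+S)$ pinning pairs. The new examples have total loss $3(p+S)$ on $\{1\}\times\mathcal W$. At any point, by (3), their loss exceeds this value by at least
$$SH_0F-p|\omega-1|+(p+S)|\omega-1|\ \ge\ \operatorname{dist}_1(w,\mathcal W).$$
Let $\tilde w$ be a point of $\mathcal W$ nearest to $w$ in $\|\cdot\|_1$, found by linear programming. Replacing $(\omega,w)$ by $(1,\tilde w)$ does not increase the total hinge loss in any repair.

Finally, drop the constraints, multiply all features by $S$, and include the SVM regularizer. In the old coordinates it equals $\|(\omega,w)\|_2^2/(2S^2)$. It is nonnegative everywhere and at most $\frac12$ on $\{1\}\times\mathcal W$. Writing $g$ and $e^*$ for the constrained instance, we get
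$$g(\tilde w)\le g_{\rm SVM}(\omega,w)+\tfrac12,\qquad e^*_{\rm SVM}\le e^*+\tfrac12.$$
An SVM model with regret at most $me^*_{\rm SVM}+1$ thus gives $g(\tilde w)\le me^*+(m+3)/2$. Section 8.2 completes the proof. ∎

## 9 Related Work

**Learning over Incomplete Data.** Karlaš et al. [5] study certain predictions for nearest neighbors. Zhu et al. [4] enclose the ridge models of all repairs in a zonotope. Zhen et al. [3] ask which examples to impute so that a certain model or an ACM exists. Li [2] certifies the regret of a given ridge model. We instead learn a model whose regret is provably close to the best possible.

**Minmax Regret.** For linear objectives with interval costs, the midpoint scenario gives a 2-approximation [6, 7]. Conde [8] extends this idea to a symmetry point of the scenario set. Lemma 5.1 applies the same idea to gradient sets, which change with the model. Midpoint imputation itself fails for nonlinear losses. For the loss $|xw-1|$ with $x\in[\eta-1,\eta+1]$, it has regret at least $1/\eta$, while $g(0)\le1$.

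Vanli et al. [10] study regret for least squares under norm-bounded perturbations. Kasperski and Zieliński [9] show that minmax regret linear programming is hard to approximate within about $1.029$, assuming the Unique Games Conjecture. Hladík [21] proves an analogue of Theorem 4.2 for interval linear programs.

**Averaging and Conditioning.** Zhang et al. [14] call the conclusion of Lemma 5.2 an expected variational inequality, and they also derive performance guarantees from it. Rounding local distributions after conditioning follows Barak et al. [18]. Friggstad et al. [19] used constraint systems with a stable unique solution to prove hardness for clustering.

## 10 Conclusion

For unrestricted missing values, two training runs determine the best ACM threshold. For intervals, the optimal polynomial-time factor is $k+2$ for SVM and $\beta(\ell,k)$ for any convex loss over a polytope, unless NP = RP. Our interval algorithms learn a model but do not compute its regret.

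Several questions remain. For losses other than the hinge, our lower bound uses constraints on the model, so unconstrained training may allow smaller factors. We have not optimized the constant $12D+3$, and we do not prove that the polynomial-kernel factor is optimal.
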